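# Symmetric Soft AllDifferent Functions Are M-Convex or Need Exponential Projection-Safe Flow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft arc consistencies can be enforced on a global cost function by minimum cost flow when the function is represented by a network in which each assignment of a value to a variable corresponds to a set of edges. This is the condition $\mathcal{FB}$ of Lee and Leung. Every cost function has such a network if its size is unrestricted, so the reach of the method depends on which functions have small ones.

We study this question for soft ALLDIFFERENT functions: non-negative functions of $n\ge3$ variables over $d\ge n$ common values that vanish exactly when all entries differ. We prove two unconditional results about any such function that has an $\mathcal{FB}$ network with fewer than $2^{n-1}$ edges. If it is integer-valued, then on every tuple it is at least the variable-based violation measure. If it is invariant under permuting variables and values, then it is an M-convex function of the value counts. Every invariant function has a network with $d\cdot2^{n+O(\sqrt n)}$ edges, so the base 2 is optimal. In particular, a non-decreasing penalty on the variable-based measure, positive on every violation, needs $O(nd)$ edges if it is convex and at least $2^{n-1}$ otherwise, although all these functions have polynomial-size linear programs.

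## 1. Introduction

Solvers for weighted constraint satisfaction obtain lower bounds by moving costs between cost functions. For a function of high arity, this is practical only if its minimum stays easy to compute after each move. Lee and Leung (2012) achieve this with flow networks. Under their condition $\mathcal{FB}$, a projection or an extension only changes the weights of some edges. They verify the condition for soft variants of ALLDIFFERENT, GCC, SAME and REGULAR.

Their paper leaves two matters open. One is how restrictive $\mathcal{FB}$ is. The other is whether the computation can stay within the bounded cost structure $\{0,\ldots,\top\}$. Both are questions about size, since one path for each tuple gives an $\mathcal{FB}$ network for any function. *We ask which violation measures can be added to this library without making the networks exponentially large.*

The difficulty is that $\mathcal{FB}$ admits networks of very different kinds. Those for ALLDIFFERENT send one unit of flow from each variable. Those for REGULAR send a single unit through all variables in turn, and can express arbitrary costs. A lower bound must exclude every mixture of the two. Our first result is that mixtures do not help for soft ALLDIFFERENT: a network with fewer than $2^{n-1}$ edges can be converted to the first kind (Theorem 1).

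Two lower bounds follow. An integer-valued soft ALLDIFFERENT function with such a small network is never below the variable-based measure (Theorem 2). Hence none takes all its values in $\{0,\ldots,\top\}$ when $\top\le n-2$. Next, a soft ALLDIFFERENT function that is symmetric in variables and values and has such a small network is M-convex (Theorem 3). For polynomial domain size, this bound is tight up to a factor $2^{O(\sqrt n)}$ (Theorem 4).

For two natural families of measures, these results give exact dichotomies between $O(nd)$ and $2^{n-1}$ edges. The lower bounds also hold, up to a factor of two, when assignments may be read from integral flows by arbitrary affine functions.

Section 2 fixes the model and Section 3 discusses earlier work. Section 4 proves the general theorems. Section 5 applies them to the library of Lee and Leung, and Section 6 concludes.

## 2. Background

We recall what is needed about cost functions, flows and discrete convexity.

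### 2.1 Soft ALLDIFFERENT Functions

The variables $x_1,\ldots,x_n$ share a domain $D$ of $d$ values. Unless stated otherwise, $d\ge n\ge3$. A cost function is a map $W:D^n\to\mathbb R\cup\{\infty\}$, and a tuple is *optimal* if it minimizes $W$. A tuple $\ell$ is *injective* if its entries are distinct. Its *count vector* $\#\ell\in\mathbb Z^D$ records how often each value occurs. We write $\chi_v$ for the unit vector of the value $v$.

**Definition 1** *A* soft ALLDIFFERENT function *is a non-negative cost function that vanishes exactly on the injective tuples. A cost function is* symmetric *if it is invariant under permutations of the variables and under permutations of the values. It then has the form $W(\ell)=h(\#\ell)$, and $h$ is its* count function.

The standard examples are $\mu^{var}(\ell)=n-|\{\ell_1,\ldots,\ell_n\}|$ and $\mu^{dec}(\ell)$, the number of pairs of equal entries (Petit, Régin, & Bessière, 2001).

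### 2.2 Flow Networks and the Condition $\mathcal{FB}$

A *network* is a directed multigraph $G=(V,E)$. Each edge has a real weight and non-negative integer lower and upper bounds. Each node $u$ has an integer supply $\sigma(u)$. A *flow* is an integer vector $f$ within the bounds whose net outflow at each node equals the supply. Its cost is its total weight plus a fixed constant. Maximum $(s,t)$-flows are the special case in which only $s$ and $t$ have non-zero supply. A flow *uses* $e$ if $f_e>0$.

**Definition 2** *A network with edge sets $E_{i,v}$, for $1\le i\le n$ and $v\in D$,* represents *$W$ if:*

1. *every flow $f$ has a tuple $\ell^f$ such that $\sum_{e\in E_{i,v}}f_e$ is 1 when $\ell^f_i=v$ and 0 otherwise, and*
2. *$W(\ell)=\min\{cost(f)\mid \ell^f=\ell\}$ for every $\ell$, where $\min\varnothing=\infty$.*

This is the condition $\mathcal{FB}$ of Lee and Leung (2012, Definition 15), extended to allow forbidden tuples. Item 2 is implicit in their Lemma 1, which moves cost on $x_i\mapsto v$ by changing the weights on $E_{i,v}$. Indeed, suppose a large cost is added to every assignment that disagrees with $\ell$. The minimum of the function becomes $W(\ell)$, while the reweighted network returns the right-hand side of item 2. As in their proof, we use ordinary arithmetic.

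The *residual network* $G_f$ has a forward arc for each edge below its upper bound. It also has a backward arc $\bar e$, of opposite cost, for each edge $e$ above its lower bound. A *cycle* always means a simple directed cycle, and every closed walk splits into cycles. We use three standard facts (Ahuja, Magnanti, & Orlin, 1993).

- **(F1)** Pushing one unit around each of several node-disjoint cycles of $G_f$ gives a flow.
- **(F2)** For any flow $f'$, the difference $f'-f$ is a sum of cycles of $G_f$ that use forward arcs only where $f'>f$ and backward arcs only where $f'<f$. Adding any subcollection of them to $f$ gives a flow.
- **(F3)** If $f$ has minimum cost, node potentials give all arcs of $G_f$ non-negative reduced costs without changing the cost of any closed walk. Call a walk *tight* if all its arcs have reduced cost zero. If $f'$ also has minimum cost, the cycles in (F2) are tight.

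### 2.3 M-Convexity

**Definition 3** *(Murota, 2003) A function $h:\mathbb Z^D\to\mathbb R\cup\{\infty\}$ is* M-convex *if, whenever $h(y)$ and $h(y')$ are finite and $y_a>y'_a$, there is $b$ with $y_b<y'_b$ and*
$$h(y)+h(y')\ \ge\ h(y-\chi_a+\chi_b)+h(y'+\chi_a-\chi_b).$$
*A set is M-convex if the function equal to 0 on it and $\infty$ elsewhere is.*

We call this the *exchange inequality* at $a$. Count functions are taken to be $\infty$ outside the count vectors. We need two known results.

- **(M1)** Suppose a polytope has integer vertices and each of its one-dimensional faces is parallel to some $\chi_a-\chi_b$. Then it is an integral base polytope. In particular, it is defined by constraints with 0/1 coefficients and integer right-hand sides, and its integer points form an M-convex set (Fujishige, 2005, Section 17; Murota, 2003, Chapter 4).
- **(M2)** A function $h$ that is finite on a finite non-empty set is M-convex iff the minimizers of $h(y)-\langle p,y\rangle$ form an M-convex set for every $p\in\mathbb R^D$ (Murota, 2003, Theorem 6.30).

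## 3. Related Work

Van Hoeve, Pesant, and Rousseau (2006) give the networks on which Lee and Leung build. Later work handles further cost functions by linear programming (Lee & Shum, 2011) and dynamic programming (Allouche et al., 2016). Allouche et al. also give a tractable function that becomes NP-hard after extensions. Such arguments do not apply to functions that stay tractable.

Fiorini and Pashkovich (2015) prove that *uncapacitated* flow formulations of permutations need $\Omega(2^n/\sqrt n)$ arcs, and ask for bounds with capacities. Our final counting step in Theorem 1 is essentially theirs, and similar counting appears in the work of Jerrum and Snir (1982). The new part is the reduction of a capacitated network to that situation. Our model allows capacities, but unlike theirs it requires every integral flow to encode a tuple. Lower bounds for general linear programs (Rothvoss, 2017) do cover capacitated networks. They cannot yield our results, since many of our functions have small linear programs.

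The cuts of Section 4.1 are analogues of the tight cuts of matching theory (Lovász, 1987). The minimum cost of a flow is known to be an M-convex function of the supplies (Murota, 2003). That fact does not give Theorem 3, because in an $\mathcal{FB}$ network the value counts need not be supplies, or flows on any edges. Husić, Loho, Smith, and Végh (2022) exhibit valuated matroids that no network induces. There each element is a fixed terminal node, and the obstruction is independent of size. We know of no earlier superpolynomial bound for $\mathcal{FB}$ networks of functions with small linear programs.

## 4. The Structure of Small Networks

We first attach a cut to each variable. We then show that in a small network these cuts can be taken to be disjoint, and derive the two lower bounds.

### 4.1 Variable Cuts

A network is *reduced* if it is weakly connected and no edge carries the same amount in all flows. Any representation of a soft ALLDIFFERENT function can be reduced without adding edges. First delete the edges of constant flow, adjusting the supplies and the constant cost. Those in a set $E_{i,v}$ carry zero, since no variable is constant. Then identify one node from each component, adding their supplies. This preserves the flows, because conservation at one node of a component follows from conservation at the others.

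In a reduced network every $G_f$ is strongly connected, since by (F2) every edge has an arc on a cycle. Call $U\subseteq V$ *closed* if no edge enters it. Unions and intersections of closed sets are closed, and the flow leaving a closed set is always $\sigma(U)=\sum_{u\in U}\sigma(u)$. Every edge is used by some flow, so
$$\sigma(U)\ge1\quad\text{for every closed }U\notin\{\varnothing,V\}.\tag{1}$$
Thus *every* flow uses an edge leaving such a set. Put $E_i=\bigcup_vE_{i,v}$.

**Lemma 1** *In a reduced representation, each variable $x_i$ has a closed set $U_i$ with $\sigma(U_i)=1$ whose leaving edges are exactly $E_i$.*

**Proof:** Since every edge is used by some flow, the sets $E_{i,v}$ with $i$ fixed are disjoint. So every flow carries one unit on $E_i$. In some $G_f$, give forward arcs of $E_i$ length 1, backward arcs of $E_i$ length $-1$, and other arcs length 0. All cycles have length zero by (F1). By strong connectivity, there is an integer potential $\pi$ that increases by 1 along the edges of $E_i$ and is constant along all other edges.

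The sets $\{u\mid\pi(u)\le k\}$, for integers $k$ with $\min\pi\le k<\max\pi$, are closed. Each edge of $E_i$ leaves exactly one of them, and no other edge leaves any. Their supplies therefore sum to 1. By (1), there is exactly one such set. □

Fix a flow $f$ with tuple $\ell$, and let $e_i=(r_i,q_i)$ be the edge of $E_i$ that it uses. The only arc of $G_f$ entering $U_i$ is $\bar e_i$, and the arcs leaving $U_i$ are forward arcs of $E_i$. A forward arc of $E_{i,v}$ with $v\ne\ell_i$ makes the *change* $x_i:=v$. The *balance* of a walk is the sum of $\chi_v-\chi_{\ell_i}$ over its changes.

**Lemma 2** *Suppose a representation of $W$ has sets $U_i$ as in Lemma 1, and $f$ is a minimum cost flow with tuple $\ell$.*

*(a) A cycle $C$ of $G_f$ changes each variable at most once, and its changes turn $\ell$ into the tuple of $f+C$. If $C$ is tight, this tuple is optimal.*

*(b) Let $\ell'\ne\ell$ be optimal. If no non-empty proper subset of the changes from $\ell$ to $\ell'$ gives an optimal tuple, then some tight cycle makes exactly these changes.*

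*(c) Let $W$ be a soft ALLDIFFERENT function whose non-injective tuples cost at least $\gamma>0$. A closed walk with non-zero balance whose changes use only values of $\ell$ costs at least $\gamma$. In particular, it is not tight.*

**Proof:** (a) The cycle enters $U_i$ at most once, so it leaves $U_i$ at most once. If it does, the unit on $e_i$ moves to the edge by which it leaves.

(b) Apply (F2) and (F3) to a minimum cost flow for $\ell'$. Each cycle makes a subset of the required changes, and some cycle makes a non-empty subset. By (a), it makes all of them.

(c) The walk splits into cycles of non-negative cost, one of which has non-zero balance. The tuple of that cycle uses only values of $\ell$ but has different counts, so it is not injective. Since $cost(f)=0$, the cycle costs at least $\gamma$. □

### 4.2 Assignment Form

The next lemma excludes mixed networks. It compares the two rotations of three values.

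**Lemma 3** *In a reduced representation of a soft ALLDIFFERENT function, the sets $U_i$ of any three variables satisfy one of the following:*

1. *they are pairwise disjoint;*
2. *any two of them cover $V$;*
3. *some node lies in all three, and some node lies in none.*

**Proof:** Let the variables be $x_1,x_2,x_3$. Take a flow $f$ of cost zero, whose tuple begins with $(a,b,c)$. By Lemma 2(b), there are tight cycles $C$ and $C'$ that change these entries to $(b,c,a)$ and $(c,a,b)$ and change nothing else. Both contain the arcs $\bar e_1,\bar e_2,\bar e_3$, some of which may coincide. Cut both cycles into *segments* just after each of these arcs.

Put $R(u)=\{k\le3\mid u\in U_k\}$. Consider a segment that starts at $r_i$ and ends with $\bar e_j$. Its earlier arcs enter none of the three sets, and its last arc leaves none. Hence
$$R(q_j)\subseteq R(r_i),\quad\text{and the segment changes exactly the }x_k\text{ with }k\in R(r_i)\setminus R(q_j).\tag{2}$$

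*Case 1: the arcs occur in the same cyclic order on $C$ and $C'$.* This includes the case where they are not all distinct. By (2), corresponding segments change the same set $A$ of variables. Replacing a segment of $C$ by its counterpart gives a tight closed walk, so the two segments have equal balance by Lemma 2(c). Thus $(b,c,a)$ and $(c,a,b)$ have the same set of values in the positions $A$. This happens only for $A=\varnothing$ and $A=\{1,2,3\}$. Some segment therefore changes all three variables, and (2) gives alternative 3.

*Case 2: the arcs are distinct and occur in opposite orders.* Now every ordered pair $i\ne j$ has a segment from $r_i$ to $r_j$ on one of the cycles. The edge $e_j$ leaves only $U_j$ among the three sets, so $R(q_j)=R(r_j)\setminus\{j\}$. Let $K=R(r_1)\cap R(r_2)\cap R(r_3)$. By (2),
$$R(r_j)=K\cup\{j\},\qquad R(q_j)=K\setminus\{j\}.$$

Suppose $i\notin K$ and $j\in K$. The segment from $r_i$ to $r_j$ changes $x_i$ and $x_j$, and the segment back changes nothing. Together they form a tight closed walk that makes two of the three changes of one rotation. Its balance is non-zero, contrary to Lemma 2(c).

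If $K=\varnothing$, then $f$ uses no edge leaving $U_i\cap U_j$ for $i\neq j$, and (1) gives alternative 1. If $K=\{1,2,3\}$, then $f$ uses no edge leaving $U_i\cup U_j$, and (1) gives alternative 2. □

**Definition 4** *A representation is in* assignment form *if each $x_i$ is a node with supply 1, no entering edge, and one leaving edge of capacity 1 for each value $v$, this edge being the only member of $E_{i,v}$.*

The rest of the network is arbitrary. In particular, edges for the same value need not lead to the same node.

**Theorem 1** *If a soft ALLDIFFERENT function has a representation with fewer than $2^{n-1}$ edges, then it has a representation in assignment form.*

**Proof:** Reduce the network. Since $\sigma(U_i\cap U_j)+\sigma(U_i\cup U_j)=2$, no pair of sets is both disjoint and covering. So triples that share two variables satisfy the same alternative of Lemma 3, and hence all triples do.

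Reversing all edges and negating all supplies preserves the representation and replaces each $U_i$ by its complement. This exchanges alternatives 1 and 2, so it suffices to treat 1 and 3.

*Alternative 1.* The sets $U_i$ are disjoint and closed, so the edges of $E_i$ end outside all of them. For $e\in E_i$, let $\kappa_e$ be the least cost incurred on edges with tail in $U_i$ by a flow that uses $e$. Once one edge of each $E_i$ is chosen, the flows inside the sets $U_i$ and outside them can be chosen independently.

Replace $U_i$ by a node $x_i$ of supply 1, with an edge of weight zero to a new node $(i,v)$ for each value $v$. Replace each $e\in E_{i,v}$ by an edge of weight $\kappa_e$ from $(i,v)$ to the head of $e$. Give all new edges capacity 1. The result represents the same function in assignment form.

*Alternative 3.* We show that this forces at least $2^{n-1}$ edges.

First, some node lies in all the sets $U_i$. Fix a flow, and choose $i$ so that $r_i$ lies in as many of the sets as possible. Suppose $r_i\notin U_k$, and consider any $j$ with $r_i\in U_j$. Then $\sigma(U_i\cap U_j)=2-\sigma(U_i\cup U_j)\le1$, so $e_i$ is the only used edge leaving $U_i\cap U_j$. By (1), some used edge leaves the non-empty set $U_i\cap U_j\cap U_k$. It is $e_i$ or $e_k$, and it is not $e_i$. So $r_k\in U_j$. As also $r_k\in U_k$, this contradicts the choice of $i$. By reversal, some node lies in none of the sets.

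For $1\le k\le n$, let $T_k$ consist of the nodes lying in at least $k$ of the sets. Each $T_k$ is closed and differs from $\varnothing$ and $V$. Also $\sum_k\sigma(T_k)=\sum_i\sigma(U_i)=n$. By (1), every $\sigma(T_k)$ equals 1. Put $k=\lceil n/2\rceil$ and $T=T_k$. Each flow uses exactly one edge leaving $T$.

Fix $n$ values, and choose a flow of cost zero for each of their $n!$ orderings. Consider an edge $e=(u,u')$ leaving $T$, and put
$$A=\{i\mid u\notin U_i\},\qquad A'=\{i\mid u'\in U_i\}.$$
These sets are disjoint, with $|A|\le n-k$ and $|A'|\le k-1$. For every other $i$ we have $e\in E_i$, so $e$ determines the value of $x_i$.

Take any flow that uses $e$. For $i\in A$, it uses an edge leaving $U_i\cap T$. This is not $e$, so it is the used edge of $E_i$, whose tail is therefore in $T$. For $i\in A'$, it uses an edge leaving $U_i\cup T$. This is again the used edge of $E_i$. That edge ends outside $T$ and is not $e$, so its tail is outside $T$.

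Now let two of the chosen flows, $f$ and $f'$, use $e$. Take $f$ on the edges with tail in $T$ and $f'$ on the others. This gives a flow, and so does the opposite choice. The two costs are non-negative and sum to zero, so both tuples are injective. The first tuple agrees with $\ell^f$ on $A$ and with $\ell^{f'}$ elsewhere. Hence $\ell^f$ and $\ell^{f'}$ have the same set of values on $A$.

So at most $|A|!\,|A'|!$ of the chosen flows use $e$, and the number of edges is at least
$$\frac{n!}{(n-k)!\,(k-1)!}=n\binom{n-1}{\lfloor (n-1)/2\rfloor}\ge2^{n-1}.\qquad\square$$

In assignment form, Lemma 2 applies with $U_i=\{x_i\}$. A cycle then changes exactly the variables whose nodes it visits.

### 4.3 The Variable-Based Measure Is Extremal

The first lower bound needs no symmetry.

**Theorem 2** *Let $W$ be a soft ALLDIFFERENT function whose non-injective tuples cost at least $\gamma>0$. If $W$ has a representation with fewer than $2^{n-1}$ edges, then $W\ge\gamma\,\mu^{var}$ on every tuple.*

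**Proof:** Pass to assignment form, and let $\ell'$ have finite cost. Keep one occurrence of each value of $\ell'$, and let $X$ be the set of the other positions, so that $|X|=\mu^{var}(\ell')$. Giving these positions distinct unused values yields an injective tuple $\ell$. Let $f$ and $f'$ be cheapest flows for $\ell$ and $\ell'$.

The cycles of $f'-f$ in (F2) together visit each node $x_i$ with $i\in X$ once, and visit no other variable node. Cutting at these nodes gives $|X|$ pieces. Each runs from some $x_i$ to some $x_j$ with $i,j\in X$, and makes the single change $x_i:=\ell'_i$.

If $j=i$, the piece is closed. Otherwise, Lemma 2(b) gives a tight cycle that swaps $\ell_i$ and $\ell_j$, and we append its part from $x_j$ to $x_i$. In both cases we get a closed walk with balance $\chi_{\ell'_i}-\chi_{\ell_j}$. This is non-zero, because the value $\ell'_i$ occurs in $\ell$ at a position outside $X$.

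By Lemma 2(c), each piece has reduced cost at least $\gamma$. All reduced costs are non-negative, so $W(\ell')=cost(f')-cost(f)\ge\gamma|X|$. □

### 4.4 Symmetric Functions Are M-Convex

Assignment form and symmetry alone do not imply M-convexity. For example, take $n$ nodes in a ring, each absorbing one unit. Let the Boolean variable $x_i$ send its unit to node $i$ or node $i+1$, according to its value. The only flows are those of the two constant tuples. The next two lemmas limit the ways in which convexity can fail.

In both lemmas, $W(\ell)=h(\#\ell)$ is any function represented in assignment form, and $Y$ is the set of minimizers of $h$.

**Lemma 4** *If $Y$ has at least two points and lies on a line, then the line is parallel to some $\chi_a-\chi_b$.*

**Proof:** Suppose not, and let $y$ and $y+z$ be consecutive points of $Y$. After exchanging the two points if necessary, $z$ has two positive entries $z_a$ and $z_b$. Let $m$ be the sum of the positive entries of $z$. Choose tuples $\ell$ and $\ell'$ with counts $y$ and $y+z$ that differ in exactly $m$ positions. Number the variables so that these include positions 1 and 2, with $(\ell'_1,\ell'_2)=(a,b)$. Let $\ell''$ be $\ell'$ with these two entries swapped.

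Consider an optimal tuple that takes each entry from $\ell$, $\ell'$ or $\ell''$ and differs from $\ell$ in $j$ positions. The values removed and the values added are disjoint, so its count vector is $y+(j/m)z$. Hence $j\in\{0,m\}$, and the tuple is one of $\ell,\ell',\ell''$.

By Lemma 2(b), a cheapest flow for $\ell$ has tight cycles $C'$ and $C''$ leading to $\ell'$ and $\ell''$. Follow $C'$ from $x_1$ to $x_2$ and $C''$ back to $x_1$. This tight closed walk leaves both $x_1$ and $x_2$ only by the value $a$. Split it into cycles. The cycle through $x_1$ gives an optimal tuple with first entry $a$, which must be $\ell'$. But it cannot set $x_2$ to $b$. □

**Lemma 5** *Let $y$ and $y'=y+m(\chi_a-\chi_b)$ lie in $Y$, where $a\neq b$, $m\ge2$, $y_a\ge1$ and $y'_b\ge1$. Then some point strictly between them lies in $Y$.*

**Proof:** Suppose not. Fix all variables except $x_1,\ldots,x_{m+2}$, so that the fixed ones have counts $y-\chi_a-(m+1)\chi_b$. Let the free variables range over $\{a,b\}$, and call the number of them equal to $a$ the *level*. All tuples of levels 1 and $m+1$ are optimal, and none of levels $2,\ldots,m$ is. To *flip* a free variable is to give it its other value.

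*Case 1: $m\ge3$.* Take a cheapest flow for a tuple of level 1, and let $X$ index its $m+1$ free variables with value $b$. For $i,j\in X$, write $i\to j$ if some tight walk from $x_i$ to $x_j$ makes just one change, the flip of $x_i$.

By Lemma 2(b), every $m$-element subset of $X$ is spanned by a cycle of arrows. There is no cycle of fewer than $m$ arrows. Such a cycle would give a tight cycle with between 1 and $m-1$ flips, and so an optimal tuple of level between 2 and $m$. Thus the spanning cycles have no chords.

Let $N\subseteq X\setminus\{i\}$ be the non-empty set of successors of some $i$. We have shown that $|N\setminus\{j\}|=1$ for each of the $m$ indices $j\in X\setminus\{i\}$. Taking $j\in N$ gives $|N|=2$. Since $m\ge3$, we can also take $j\notin N$, which gives $|N|=1$, a contradiction.

*Case 2: $m=2$ and level 0 is not optimal.* Take a cheapest flow for $(a,b,b,b)$. No single flip gives an optimal tuple, and every pair of flips does. By Lemma 2(b), each pair lies on a tight cycle. Halves of these cycles form a tight closed walk $x_1\to x_2\to x_3\to x_1$ that flips each of these three variables once. One of its cycles makes an odd number of the flips. It leads to level 0 or 2, a contradiction.

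*Case 3: $m=2$ and level 0 is optimal.* Take a cheapest flow for $(b,b,b,b)$. Form the digraph of its tight arcs, deleting every arc that makes a change other than one of the four flips. Split each free $x_i$ into a source $s_i$ and a sink $t_i$. Level 1 is optimal, so there is a path $P_i$ from $s_i$ to $t_i$.

Level 2 is not optimal. By (F1), there are no two node-disjoint paths from $\{s_i,s_j\}$ to $\{t_i,t_j\}$. By Menger's theorem, a single node $v_{ij}=v_{ji}$ meets all paths between these two sets. In particular, it lies on $P_i$ and $P_j$.

Level 3 is optimal. Apply (F2) to the flip of any three variables. No subcollection of the cycles flips exactly two of them, so one cycle flips all three. Fix such a cycle for each triple, and call $(i,j,k)$ *oriented* if the cycle visits the variables in this cyclic order. It consists of node-disjoint paths $Q_{ij},Q_{jk},Q_{ki}$, where $Q_{ij}$ runs from $s_i$ to $t_j$ and so contains $v_{ij}$. Thus $v_{ij},v_{jk},v_{ki}$ are distinct. We make two claims about an oriented triple $(i,j,k)$.

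(i) *On $P_j$, the node $v_{jk}$ precedes $v_{ij}$.* Otherwise, following $Q_{jk}$ to $v_{jk}$ and then $P_j$ leads from $s_j$ to $t_j$ and avoids $v_{ij}$.

(ii) *The node $v_{ij}$ is not on $P_k$.* Suppose it is. Following $Q_{ij}$ to $v_{ij}$ and then $P_k$ leads from $s_i$ to $t_k$, so $v_{ki}$ comes after $v_{ij}$ on $P_k$. Following $P_k$ to $v_{ij}$ and then $Q_{ij}$ leads from $s_k$ to $t_j$, so $v_{jk}$ comes before $v_{ij}$ on $P_k$. Then $v_{jk}$ precedes $v_{ki}$ on $P_k$, contrary to (i) for $(j,k,i)$.

Number the variables so that $P_1$ visits $v_{12},v_{13},v_{14}$ in this order. By (i), the triples $(1,2,3)$, $(1,2,4)$ and $(1,3,4)$ are oriented. Hence $v_{24}$ precedes $v_{12}$ on $P_2$, and $P_3$ visits $v_{34},v_{13},v_{23}$ in this order. It follows that $(2,3,4)$ is oriented, so $v_{24}$ precedes $v_{34}$ on $P_4$. We obtain the walk
$$s_2\xrightarrow{P_2}v_{24}\xrightarrow{P_4}v_{34}\xrightarrow{P_3}v_{13}\xrightarrow{P_1}t_1.$$
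Its first and last parts avoid $v_{12}$ by the orders just found, and its middle parts avoid $v_{12}$ by (ii). This contradicts the choice of $v_{12}$. □

**Theorem 3** *If a symmetric soft ALLDIFFERENT function has a representation with fewer than $2^{n-1}$ edges, then its count function $h$ is M-convex.*

**Proof:** Pass to assignment form. For $p\in\mathbb R^D$, subtracting $p_v$ from the weight on each $E_{i,v}$ gives a representation of $h(\#\ell)-\langle p,\#\ell\rangle$. So Lemmas 4 and 5 apply to the set $Y_p$ of minimizers of $h(y)-\langle p,y\rangle$. Call the convex hull of $Y_p$ a *cell*. Every face of a cell is a cell, as one sees by perturbing $p$.

Let $g$ be the largest convex function below $h$. The minimizers of $g(y)-\langle p,y\rangle$ form the cell of $p$, and the cells cover the set where $g$ is finite. An integer point $y$ of this cell lies in $Y_p$ iff $g(y)=h(y)$. By Lemma 4, (M1) applies to every cell. By (M2), the restriction of $g$ to integer points is M-convex. It is also symmetric in the values, non-negative, and zero exactly on the 0/1 count vectors. It remains to show that it equals $h$.

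*Step 1: $g$ is strictly convex where a count equals one.* Let $z\ge0$ be an integer vector with sum $n-2$ and $z_a=0$. Write $g[v,v']=g(z+\chi_v+\chi_{v'})$. We claim that, for $b\ne a$ with $g[a,a]$ and $g[b,b]$ finite,
$$g[a,a]+g[b,b]>2g[a,b].\tag{3}$$

Take a 0/1 count vector $y'$ with $y'_a=1$, and apply the exchange inequality at $a$ to $z+2\chi_a$ and $y'$. It gives $c\ne a$ with $z_c=0$ and
$$g[a,a]\ \ge\ g[a,c]+g(y'+\chi_a-\chi_c)\ >\ g[a,c].$$
If $c=b$, then $g[b,b]=g[a,a]$ by symmetry, and (3) follows. Otherwise, apply the exchange inequality at $b$ to $z+2\chi_b$ and $z+\chi_a+\chi_c$. With the symmetry between $a$ and $c$, it gives
$$g[b,b]+g[a,c]\ \ge\ g[a,b]+g[b,c]\ =\ 2g[a,b],$$
and (3) follows again.

*Step 2: $g=h$ on integer points.* Otherwise, choose an integer point $y$ with $g(y)<h(y)$ and a cell containing it, so that the dimension of the cell is least. Let this be the cell of $p$. Its dimension is positive, $y$ lies in its relative interior, and all integer points of its relative boundary lie in $Y_p$.

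Let $\chi_a-\chi_b$ be the direction of one of its one-dimensional faces. By (M1), the line through $y$ in this direction leaves the cell at integer points. So $y$ lies strictly between two consecutive points $y^-$ and $y^+=y^-+m(\chi_a-\chi_b)$ of $Y_p$ on this line, with $m\ge2$.

Lemma 5 gives $y^-_a=0$ or $y^+_b=0$. In the first case, $g$ is affine on the three points of the line whose $a$-coordinates are 0, 1 and 2. This contradicts (3). The second case is the same with $a$ and $b$ exchanged. □

A dynamic program over subsets, extending the one of Fiorini and Pashkovich (2015) for permutations, nearly matches the bound.

**Theorem 4** *Every symmetric soft ALLDIFFERENT function has a representation with $d\cdot2^{n+O(\sqrt n)}$ edges.*

**Proof:** Number the values $1,\ldots,d$ and process them in order. A node $(v,X,j,\lambda)$ records the current value $v$, the set $X$ of assigned positions, the number $j$ of them assigned $v$, and the multiset $\lambda$ of non-zero counts of earlier values.

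For $v\le d$ and each $i\notin X$, an edge in $E_{i,v}$ leads to $(v,X\cup\{i\},j+1,\lambda)$. Another edge moves to the next value, adds $j$ to $\lambda$ if $j>0$, and resets $j$. Each node $(d+1,\{1,\ldots,n\},0,\lambda)$ has an edge to the sink weighted by the cost of the tuples with counts $\lambda$, provided this cost is finite. All other weights are zero.

One unit is sent from $(1,\varnothing,0,\varnothing)$. The network is acyclic, and its source-sink paths encode the tuples of finite cost. The bound follows because there are $2^{O(\sqrt n)}$ partitions of integers up to $n$. □

## 5. The Limits of the Library

We now determine which variations of the functions of Lee and Leung have small networks.

### 5.1 Non-Linear Penalties

Let $\varphi$ and $\psi$ be non-decreasing maps from the non-negative integers to $\mathbb R\cup\{\infty\}$, with $\varphi(0)=0<\varphi(1)$ and $\psi(0)=\psi(1)=0<\psi(2)$. Consider
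$$W_\varphi(\ell)=\varphi(\mu^{var}(\ell)),\qquad W^\psi(\ell)=\sum_{v\in D}\psi\big((\#\ell)_v\big).$$
The second family contains both $\mu^{var}$ and $\mu^{dec}$.

**Theorem 5** *$W_\varphi$ has a representation with $O(nd)$ edges if $\varphi$ is convex on $\{0,\ldots,n-1\}$. Otherwise every representation has at least $2^{n-1}$ edges. The same dichotomy holds for $W^\psi$, with convexity of $\psi$ on $\{0,\ldots,n\}$.*

**Proof:** The upper bounds use the standard encoding of convex costs by parallel edges. Join each $x_i$ to a common node for each value, and let a sink absorb $n$ units. For $W^\psi$, join each value to the sink by unit edges of weights $\psi(k)-\psi(k-1)$. For $W_\varphi$, join each value to the sink by one free unit edge and to a hub by a free edge of capacity $n$. Join the hub to the sink by unit edges of weights $\varphi(k)-\varphi(k-1)$. In both cases $k\geq1$ ranges over the stated interval, omitting arguments with infinite penalty.

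For the lower bounds, let $1\le j\le n-2$. Let $y$ have $y_a=j+2$ and all other entries at most 1. There are two values $b,c$ with $y_b=y_c=0$. Put $y'=y-2\chi_a+\chi_b+\chi_c$. For the two families, the exchange inequality at $a$ reads
$$\varphi(j+1)+\varphi(j-1)\ge2\varphi(j),\qquad \psi(j+2)+\psi(j)\ge2\psi(j+1).$$
A non-convex penalty violates one of these, and Theorem 3 applies. □

For example, counting the variables that share their value with another variable needs $2^{n-1}$ edges, since then $\psi(1)+\psi(3)<2\psi(2)$. For $n\ge4$, so does the largest count minus one, by Theorem 2.

The lower bound for $W_\varphi$ carries over to the other two counting constraints of the library. SOFT_GCC$^{var}$ and SOFT_GCC$^{val}$ equal $\mu^{var}$ when all lower bounds are 0 and all upper bounds are 1. SOFT_SAME$^{var}$, on two groups of $n$ variables over $n$ values, becomes $\mu^{var}$ when one group is fixed to distinct values, which only deletes edges. Applying a $\varphi$ that is non-convex on $\{0,\ldots,n-1\}$ to any of these instances therefore needs $2^{n-1}$ edges.

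These bounds do not come from computational hardness.

**Corollary 1** *Every $W_\varphi$ is the minimum of at most $n$ functions, each represented with $O(nd)$ edges. After any projections and extensions, it can be minimized by $n$ flow computations, or by one linear program of size $O(n^2d)$.*

**Proof:** For each $j<n$ with $\varphi(j)$ finite, take the function equal to $\varphi(j)$ when $\mu^{var}\le j$ and to $\infty$ otherwise. It is represented by the hub network with $j$ free unit edges leaving the hub. The convex hull of the union of these flow polytopes has a formulation of the stated size (Balas, 1998). □

### 5.2 Costs Bounded by $\top$

There are two natural ways to build the bound $\top$ into a network. Large costs can be capped at $\top$, or the tuples that reach $\top$ can be forbidden.

**Corollary 2** *(a) If $\top\le n-2$, every soft ALLDIFFERENT function with values in $\{0,\ldots,\top\}$ needs at least $2^{n-1}$ edges. This includes $\min(\top,\mu^{var})$ and $\min(\top,\mu^{dec})$.*

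*(b) If $\top\ge4$ and $n\ge2\top-2$, the function equal to $\mu^{dec}$ where $\mu^{dec}<\top$ and to $\infty$ elsewhere needs at least $2^{n-1}$ edges.*

**Proof:** For (a), apply Theorem 2 with $\gamma=1$ to a constant tuple.

For (b), let $y$ and $y'$ have counts $(3,1,1,1)$ and $(2,2,2,0)$ on four values. Elsewhere let them agree, with $\top-4$ counts equal to 2 and the rest at most 1. Both cost $\top-1$. An exchange at the first value turns $y'$ into $(3,1,2,0)$ or $(3,2,1,0)$, and both are forbidden. Theorem 3 applies. □

By contrast, forbidding the tuples with $\mu^{var}\ge\top$ is a convex penalty and needs only $O(nd)$ edges.

### 5.3 Relaxing the Condition $\mathcal{FB}$

One might hope to escape these bounds by letting a projection change the edge weights by arbitrary multiples of the projected cost. This corresponds to replacing the sums in item 1 of Definition 2 by affine functions of the flow. It saves at most a factor of two.

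**Theorem 6** *Let $W$ be a cost function, over any finite domain, in which no variable is constant on the tuples of finite cost. Suppose a network with $M$ edges assigns a tuple $\ell^f$ to every flow and satisfies item 2 of Definition 2. If each indicator of $\ell^f_i=v$ is an affine function of $f$, then $W$ has a representation with at most $2M$ edges.*

**Proof:** Reduce the network. Replace each edge $e=(u,u')$ with bounds $[L,H]$ by a new node of supply $H-L$. It has an edge to $u'$ carrying $f_e-L$ and an edge to $u$ carrying $H-f_e$. Adjust the supplies, weights and constant accordingly. The flows correspond bijectively and the network is still reduced. All lower bounds are now zero and the upper bounds are redundant, so raise the latter until they are never attained.

Fix $i$ and $v$, let $\alpha$ be the affine indicator, and choose a flow $f$ with $\alpha(f)=0$. Use the coefficients of $\alpha$ as weights. Every cycle of the strongly connected network $G_f$ then costs 0 or 1. Take shortest distances from a root as potentials. Each reduced cost is the difference between the costs of two closed walks, so it is a non-negative integer.

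Let $\rho_e$ be the reduced cost of the forward arc of $e$. It vanishes when $f_e>0$, since both arcs are then present. Hence $\alpha(f')=\sum_e\rho_ef'_e$ for all flows $f'$. Every edge is used by some flow, so $\rho_e\le1$. Put $E_{i,v}=\{e\mid\rho_e=1\}$. □

All our lower bounds therefore hold in this wider model, with $2^{n-2}$ in place of $2^{n-1}$.

The theorem also bears on SOFT_SEQUENCE, which Lee and Leung mention as failing their conditions. In the linear-size network of Maher, Narodytska, Quimper, and Walsh (2008), each Boolean variable equals the flow $f_e$ on one edge. Its two indicators are $f_e$ and $1-f_e$. So Boolean SOFT_SEQUENCE does have an $\mathcal{FB}$ network with $O(n)$ edges.

## 6. Conclusion and Remarks

We have shown three things. First, a soft ALLDIFFERENT function that has an $\mathcal{FB}$ network with fewer than $2^{n-1}$ edges also has one in assignment form. Second, such a function is at least $\mu^{var}$ if it is integer-valued, and is M-convex if it is symmetric. Third, for non-decreasing penalties on $\mu^{var}$ or on the individual counts, convexity is exactly what separates $O(nd)$ edges from exponentially many. Affine weight updates do not move this boundary, whereas taking the minimum of several networks does.

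Three questions remain. We have not shown that M-convexity is sufficient for a small network beyond the two families of Theorem 5. The proof of Theorem 3 uses symmetry of the values only in Step 1, and we do not know whether that assumption can be dropped. Finally, our proofs need every integral flow to encode a tuple. We leave open whether Theorem 3 has an analogue for networks whose integral flows may encode fractional assignments.
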